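# When Drafts Probe: Competing with the Best Finite-State Draft of an Arbitrary Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding can train its draft model online from the target model's verification feedback. Existing regret analyses of this training need convex losses, which drafts with a learned internal state generally do not have. Efficient query algorithms for stateful sequence models assume instead that the target essentially belongs to the model class. We remove both requirements for finite-state drafts.

For arbitrary, adaptively changing targets with responses of $n$ tokens over a vocabulary of size $V$, our learner's expected cumulative KL divergence is at most $1+\delta$ times that of the best fixed $r$-state draft, plus $\varepsilon$ per request, plus a one-time cost of $(nrV/\varepsilon)^{O(1/\delta)}$. If the comparator may choose its initial state from the prompt, the bound grows by $3\log r$ per request. The learner uses $(nrV/\varepsilon)^{O(1/\delta)}$ real arithmetic operations per request, and its draft is polynomially larger than the comparator. It makes at most $\varepsilon$ extra target calls per request in expectation, which return exact probabilities on continuations of its choice.

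Assuming that Goldreich's XOR-MAJ generator is pseudorandom, we prove two converses. Feedback on the generated text alone is insufficient in polynomial time, and the exponent $1/\delta$ is optimal up to a logarithmic factor.

## 1. Introduction

Speculative decoding lets a small draft model propose tokens that a large target model checks in one pass (Leviathan et al., 2023; Chen et al., 2023). The check reveals the target's probabilities, so the draft can be trained during deployment (Liu et al., 2024). Qian et al. (2026) formalized this loop as online learning in their OnlineSpec framework. They bounded the acceleration rate through dynamic regret in cross-entropy.

Their work is motivated by the *capacity gap*: a small draft cannot reproduce a large target. Its analysis, however, uses online convex optimization, and its acceleration bound uses comparators that match the target in each round. This leaves a basic question open.

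> *Can verification feedback efficiently produce a draft that is nearly as good as the best small stateful draft, when nothing is assumed about the target?*

Two obstacles stand in the way. First, learning a state-update rule from examples is computationally hard under standard assumptions, even for finite automata (Kearns et al., 1994; Daniely and Vardi, 2021). Second, the query algorithms that avoid this hardness need the target to lie in the model class, or very close to it (Kakade et al., 2023; Liu and Moitra, 2025; Golowich et al., 2025). Under a capacity gap, the best draft loses a constant amount per token. Its distribution over long responses can then be almost disjoint from the target's.

We answer the question in cross-entropy for finite-state drafts, and for a larger class of nonnegative linear recurrent drafts. The feature of verification that we exploit is that the target scores *any* proposed continuation. We call a continuation that is scored only for learning a *probe*. Our results are as follows.

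1. **Rare probes suffice.** For each fixed $\delta>0$, a polynomial-time learner comes within a factor $1+\delta$ of the best $r$-state draft in expected KL divergence, up to additive terms (Theorem 1). The targets are arbitrary and may change adaptively. The learned draft is polynomially larger than the comparator, but its size does not depend on the target's size.
2. **Generated text does not suffice.** Under a pseudorandomness assumption, no polynomial-time learner achieves this from the target's full distributions along generated text, even when the target is itself finite-state (Theorem 2).
3. **The trade-off is nearly tight.** Under the same assumption, a polynomial-time learner with ratio $1+\delta$ needs a one-time cost with exponent $\Omega(1/(\delta\log(1/\delta)))$. Ours has exponent $O(1/\delta)$ (Theorem 3).

For a single target, Theorem 1 gives a polynomial-time approximation scheme for improperly learning probabilistic automata in KL divergence from probability queries (Corollary 2). To our knowledge, no constant-factor guarantee was previously known for this problem.

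**Organization.** Section 2 gives the model and the main theorem. Section 3 constructs the learner, Section 4 states the lower bounds, and Section 5 concludes. Related work and proofs are in the appendices.

## 2. Online Drafting under a Capacity Gap

### 2.1 Problem Formulation

Let $\Sigma$ be a vocabulary of size $V\ge2$. Responses have $n$ tokens, and logarithms are natural. For a distribution $P$ on $\Sigma^n$, we also write $P$ for its prefix marginals and conditionals. Request $t$ proceeds in three steps.

- The learner commits to a draft distribution $Q_t$ on $\Sigma^n$.
- The environment chooses the target's response distribution $P_t$, which may depend on the entire past. This covers both new prompts and changes to the target model.
- The response is served by speculative decoding. The learner may then probe $P_t$.

A probe submits a string and receives the exact next-token distributions at all its prefixes. It costs at most $n$ target calls, as does drawing a sample from $P_t$ conditioned on a prefix.

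Running time counts real arithmetic operations, comparisons, square roots and random draws. It includes the computation of the next-token probabilities of $Q_t$.

**Comparators.** An *$r$-state draft* holds a state $s\in[r]$. At position $i$ it emits token $a$ with probability $h_i(a\mid s)$ and moves to state $\mathrm{next}_i(s,a)$. Both rules are arbitrary. Examples include $n$-gram tables and context trees of bounded size.

We compete with a larger class. Let $\mathcal H_r$ consist of the distributions $H$ on $\Sigma^n$ of the form

$$
\sqrt{H(x)}=v^\top M_1(x_1)\cdots M_n(x_n)\mathbf 1,\tag{1}
$$

where the *start vector* $v\in\mathbb R^r$ and the $r\times r$ matrices $M_i(a)$ are entrywise nonnegative. Every $r$-state draft is in $\mathcal H_r$: let $v$ indicate its initial state, and put $M_i(a)_{ss'}=\sqrt{h_i(a\mid s)}\,\mathbf 1\{s'=\mathrm{next}_i(s,a)\}$.

### 2.2 Regret and Acceleration

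The loss on request $t$ is $\mathrm{KL}(P_t\|Q_t)$, which is the draft's cross-entropy minus the target's entropy. Fix $\delta,\varepsilon\in(0,1]$ and let $L=2nrV/\varepsilon$.

**Theorem 1 (Agnostic Regret).** *There is an absolute constant $c$ such that Algorithm 1 takes time at most $L^{c/\delta}$ per request and spends at most $\varepsilon$ expected target calls per request on probes. For every environment and every fixed interval $\mathcal T$ of requests, the following hold.*

*(i) For every fixed $H\in\mathcal H_r$,*

$$
\mathbb E\sum_{t\in\mathcal T}\mathrm{KL}(P_t\|Q_t)\le(1+\delta)\,\mathbb E\sum_{t\in\mathcal T}\mathrm{KL}(P_t\|H)+\varepsilon|\mathcal T|+L^{c/\delta}.
$$

*(ii) Let the drafts $H_t\in\mathcal H_r$ share fixed matrices, with start vectors that the environment chooses together with $P_t$. The same bound holds with $H_t$ in place of $H$ and $\varepsilon+3\log r$ in place of $\varepsilon$.*

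**Remark 1 (Dynamic Comparators).** Suppose the comparator changes at $S$ fixed times unknown to the learner. Summing over the intervals between changes gives the same bound with last term $(1+S)L^{c/\delta}$.

**Remark 2 (Prompt-Dependent Drafts).** In part (ii), an arbitrary network may read the context and set the comparator's state. A cost of $\log r$ is unavoidable in our protocol. Indeed, let $P_t$ be a point mass on one of $r$ fixed strings, chosen uniformly. The comparator has zero loss, while any draft chosen beforehand has expected loss at least $\log r$.

For serving, we use standard token-by-token verification with up to $k$ drafted tokens per call, and omit the bonus token. The response has law exactly $P_t$ (Leviathan et al., 2023).

**Corollary 1 (Target Calls).** *Let $T\ge L^{c/\delta}/\varepsilon$ and $H\in\mathcal H_r$, and let $\kappa=\frac1{nT}\mathbb E\sum_{t\le T}\mathrm{KL}(P_t\|H)$. The expected number of target calls per generated token, including probes, is at most*

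$$
\frac{\lceil n/k\rceil+\varepsilon}{n}+\sqrt{\frac{(1+\delta)\kappa}{2}+\frac{\varepsilon}{n}}.
$$

**Corollary 2 (Agnostic Distillation).** *Given probe access to any distribution $P$ on $\Sigma^n$, one can construct in time $L^{O(1/\delta)}$ an autoregressive model $Q$ with*

$$
\mathbb E\,\mathrm{KL}(P\|Q)\le(1+\delta)\inf_{H\in\mathcal H_r}\mathrm{KL}(P\|H)+2\varepsilon.
$$

*The model $Q$ runs in time $L^{O(1/\delta)}$ without further access to $P$.*

## 3. The Learner and Its Components

The learner runs online gradient descent on the *square root* of the draft distribution, viewed as a vector indexed by strings. Three components make this work: a substitute for projection, a bounded gradient, and a restart mechanism.

All norms and inner products are Euclidean unless marked otherwise. A function on $\Sigma^\ell$ has *rank at most $r$* if, at every position, its matrix indexed by prefixes and suffixes has rank at most $r$.

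A *tensor train of width $R$* represents a function as a product of token-indexed matrices with dimensions at most $R$. For a tensor train $A$, the sum of $A^2$ over all completions of a prefix is computable in polynomial time, by a backward recursion on Gram matrices. We can therefore sample from $A^2/\|A\|^2$.

### 3.1 Projection with Probes

Gradient descent does not need a true projection onto the comparator class. It only needs a compact representation that is not much farther from any comparator.

**Lemma 1 (Compression).** *Let $\ell\le n$ and $\xi\in(0,1]$. Suppose we can evaluate $Y:\Sigma^\ell\to\mathbb R$, and can sample from and evaluate a distribution $\nu$ with $Y^2\le4\nu$ pointwise. In time and number of queries $\mathrm{poly}(n,r,V,1/\xi)$, a procedure $\mathrm{Compress}(Y,\nu,\xi)$ returns a tensor train $\widehat Y$ of polynomial width with $\|\widehat Y\|\le1$, such that*

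$$
\mathbb E\|\widehat Y-U\|^2\le\|Y-U\|^2+\xi
$$

*for every $U$ of rank at most $r$ with $\|U\|\le1$.*

The function $Y$ need not be close to low rank. The procedure's queries splice a prefix drawn from a learned basis function onto the suffix of a sample from $\nu$. The target may never generate such a string, but it can score it.

### 3.2 Online Update with a Bounded Gradient

A *window* is a set of positions $I=\{i+1,\dots,j\}$ with $0\le i<j\le n$. For each window the learner keeps a tensor train $A_I$ on $\Sigma^I$ with $\|A_I\|\le1$. It defines the distribution

$$
Q_I=A_I^2+(1-\|A_I\|^2)V^{-|I|}.\tag{2}
$$

Let $p$ be the target's distribution on this window given a prefix. Up to scale, the gradient of the expected log-likelihood with respect to $\sqrt{Q_I}$ is $p/\sqrt{Q_I}$. This can have exponentially large norm. For a small $\lambda>0$ we use instead

$$
G=\frac{\lambda p}{\lambda\sqrt p+\sqrt{Q_I}},\qquad 0\le G\le\sqrt p,\tag{3}
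$$

with $G=0$ wherever $p=0$.

### 3.3 Drafting with Restarts

The bounded gradient only lets us compete on strings where the comparator's probability is within a polynomial factor of the target's. Under a capacity gap, long responses leave this region. We therefore let the draft restart.

Draw a set $C\subseteq[n]$ of *cuts* by including each position independently with probability $1/(n+1)$. Emit a uniform token at each cut. On each maximal window $I$ containing no cut, draw independently from $Q_I$. Call the resulting distribution $Q^{\rm cut}$. The draft is

$$
Q=(1-\beta)Q_{[n]}+\beta Q^{\rm cut}.\tag{4}
$$

Its prefix marginals are computable in polynomial time. Dynamic programming handles the cuts inside the prefix, and we then sum over the first cut after it.

A restart will cost at most $b=O(\log L)$ nats. The analysis invokes one only after the comparator has itself lost $m\approx b/\delta$ nats, which gives the factor $1+\delta$. The parameters are

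$$
\beta=\varepsilon/9,\qquad \rho=r^{3/2},\qquad F=\log\tfrac1\beta+n\log((n+1)V)+2,\qquad K=4n^2F/\beta,
$$

$$
b=4\log(2\rho K)+\log((n+1)V)+\log\tfrac1\beta+3,\qquad m=1+b/\delta,\qquad\lambda=e^{-m},\qquad\eta=\lambda\beta.
$$

Let $\Gamma\ge1$ be the bound from Lemma 1 on the total target calls in one update below, and set $\omega=\varepsilon/\Gamma$.

> **Algorithm 1: Online Drafting with Probes**
>
> Initialize $A_I=0$ for every window $I$. For $t=1,2,\dots$:
>
> 1. Form $Q_{t,I}$ by (2) and $Q_t$ by (4). Serve the request with draft $Q_t$.
> 2. With probability $\omega$, draw a fresh $x\sim P_t$ and update every window $I=\{i+1,\dots,j\}$:
>    - Let $p$ be the law of the tokens in $I$ under $P_t$, given $x_{\le i}$. Define $G$ by (3).
>    - Set $A_I\leftarrow\mathrm{Compress}\big(A_I+\eta G,\ (p+Q_{t,I})/2,\ \eta^2\big)$.

The call to Compress is valid because $(A_I+\eta G)^2\le2Q_{t,I}+2p$.

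Restart locations depend on the unknown comparator and on the response. A bound on each window's average log-loss would therefore not be enough. The next lemma controls a likelihood *ratio*, which lets us use all windows simultaneously.

**Lemma 2 (Ratio Bound).** *Fix a window $I=\{i+1,\dots,j\}$ and a function $U\ge0$ on $\Sigma^I$ with rank at most $r$ and $\|U\|\le1$. For $x$ in the support of $P_t$, define*

$$
W_t^{I,U}(x)=\frac{\lambda\sqrt{P_t(x_I\mid x_{\le i})}+U(x_I)}{\lambda\sqrt{P_t(x_I\mid x_{\le i})}+\sqrt{Q_{t,I}(x_I)}}.
$$

*Let $B=2/(\omega\lambda^2\beta)$. For every fixed interval $\mathcal T$,*

$$
\mathbb E\sum_{t\in\mathcal T}\mathbb E_{x\sim P_t}\big[W_t^{I,U}(x)-1\big]\le\beta|\mathcal T|+B.
$$

After a restart, the learner does not know the comparator's state. A single low-rank function covers all the possibilities.

**Lemma 3 (Envelopes).** *Fix the matrices in (1). For each window $I=\{i+1,\dots,j\}$ there is a function $U_I\ge0$ of rank at most $r$, with $\|U_I\|\le1$, such that*

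$$
\sqrt{H(x_I\mid x_{\le i})}\le\rho\,U_I(x_I)
$$

*for every $H\in\mathcal H_r$ with these matrices and every $x$ with $H(x_{\le i})>0$.*

## 4. Limits of Efficient Draft Learning

Our lower bounds use Goldreich's (2000) local generator with the XOR-MAJ predicate (Applebaum and Lovett, 2016; Applebaum and Raykov, 2016). Let $\varphi_d$ be the XOR of its first $\lfloor d/2\rfloor$ input bits and the majority of the remaining bits. Given a secret $z\in\{0,1\}^{d\times V}$, an *example* is a uniform $a\in[V]^d$ together with the label $\varphi_d(z_{1,a_1},\dots,z_{d,a_d})$.

**Assumption 1.** There is $c_0>0$ such that the following holds for every sufficiently large constant $d$. Given $\lfloor V^{c_0d}\rfloor$ examples from a uniform secret, every polynomial-time algorithm has advantage $o(1/\log V)$ in distinguishing them from examples with independent uniform labels.

This is a $d$-partite form of the usual conjecture, read in the same computational model as the learner. Theorem 1 does not use it.

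Call a learner *passive* if it sees only the generated tokens and the target's full next-token distributions along them. It may update after every token. This includes any learner trained only on cross-entropy at committed prefixes.

**Theorem 2 (Passive Feedback Is Insufficient).** *Under Assumption 1, for every integer $C\ge1$ there are constants $r$ and $c_1>0$ with the following property. Take any polynomial-time passive learner, any sufficiently large $V$, and $n=V$, $T=V^C$. There is an $r$-state target, identical across requests, on which the expected cumulative KL loss and the expected number of rejections are both at least $c_1nT$.*

On these targets, Theorem 1 with $\delta=\varepsilon=1$ gives loss at most $2T$ once $C$ exceeds an absolute constant.

**Theorem 3 (The Exponent Is Nearly Optimal).** *Suppose Assumption 1 holds, and let $\delta>0$ be a sufficiently small constant. Suppose a polynomial-time learner, with probes allowed, guarantees*

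$$
\mathbb E\sum_{t\le T}\mathrm{KL}(P_t\|Q_t)\le(1+\delta)\sum_{t\le T}\mathrm{KL}(P_t\|H)+T+(nrV)^C
$$

*for all $n,r,V,T$, all fixed target sequences and all $r$-state drafts $H$. Then $C=\Omega\big(1/(\delta\log(1/\delta))\big)$.*

In particular, under Assumption 1, ratio exactly one is impossible with polynomial time and a polynomial one-time cost.

## 5. Conclusion

Verification lets a draft query the target, and this changes what can be learned efficiently. With rare probes, a polynomially larger draft nearly matches the best finite-state draft of any target in KL divergence. Under a pseudorandomness assumption, generated text alone cannot give this guarantee, and the dependence on the approximation ratio is almost optimal.

## Appendix A. Related Work

**Online drafts.** Liu et al. (2024) update drafts by distillation during serving, and Qian et al. (2026) analyze such updates through dynamic regret. Liu et al. (2026) obtain no-regret selection from an explicit pool of drafters. Our comparator class is far too large to enumerate. Kumar et al. (2026) and Lei et al. (2026) train on the target's scores of drafted text. Theorems 1 and 2 identify a computational benefit of feedback beyond the committed text, though they do not analyze those methods.

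**Learning sequence models with queries.** Angluin (1987) learns automata with membership and equivalence queries. Kakade et al. (2023) and Liu and Moitra (2025) learn hidden Markov and low-rank models from conditional queries, assuming the target belongs to the class. Golowich et al. (2025) allow approximate low logit rank, with an error that is polynomially small in the problem parameters. We tolerate arbitrary error, but our comparator class does not contain theirs. Sharan et al. (2018) predict hidden Markov sources from short windows, at a cost exponential in the window length. Xu et al. (2026) study the statistical side of misspecified learning in joint KL.

**Sources of the techniques.**

- Lemma 1 follows the tensor-train sweep of Oseledets (2011). Bakshi et al. (2025) enlarge the width in such a sweep to learn matrix product states agnostically from quantum samples.
- Our classical estimator combines squared-amplitude sampling (Van den Nest, 2011; Tang, 2019) with the prefix exchange of the Goldreich–Levin algorithm, as used by Kushilevitz and Mansour (1993).
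- Lemma 2 uses the analysis of Zinkevich (2003) with infeasible projections, as in Garber and Kretzu (2022). Its conclusion resembles the optimality condition for reverse information projection (Li and Barron, 1999).
- Mixing over segmentations is standard in universal coding (Willems, 1996).
- Theorem 2 adapts the hardness constructions of Sharan et al. (2018) and Daniely and Vardi (2021). Theorem 3 makes queries uninformative off the data, following Angluin and Kharitonov (1995) and Feldman (2009).

**Comparison with existing methods.** An additive guarantee on the overlap of square-root vectors is vacuous when the best overlap is exponentially small, as it can be under a capacity gap. The new step is to obtain a ratio bound on every window, online, and to charge restarts to the comparator's own loss. This turns additive compression into a multiplicative KL guarantee.

## Appendix B. Proofs

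### B.1 Proof of Lemma 1

Note that $\|Y\|^2\le4$. Set $R=\lceil100n^2r/\xi^2\rceil$.

**Step 1: The sweep.** For $i=0,\dots,\ell-1$ we construct an orthonormal family $\Phi_i$ of at most $R$ functions on $\Sigma^i$. Start with $\Phi_0=\{1\}$.

Given $\Phi_{i-1}$, let $\psi_1,\psi_2,\dots$ list the functions $\phi(x_{<i})\mathbf 1\{x_i=a\}$ for $\phi\in\Phi_{i-1}$ and $a\in\Sigma$. They are orthonormal, and there are at most $RV$ of them. For $i<\ell$ define

$$
C_{jj'}=\sum_{z\in\Sigma^{\ell-i}}\Big(\sum_x\psi_j(x)Y(x,z)\Big)\Big(\sum_{x'}\psi_{j'}(x')Y(x',z)\Big).
$$

This matrix is positive semidefinite and has trace at most $4$.

Step 2 produces a symmetric matrix $\widehat C$, together with its eigendecomposition, such that $\mathbb E\|\widehat C-C\|_F\le2/R$ given the earlier steps. Let $\Phi_i$ consist of the combinations of the $\psi_j$ given by the top $R$ eigenvectors of $\widehat C$. If there are at most $R$ eigenvectors, keep them all. By induction, all these functions are explicit tensor trains.

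**Step 2: Estimation.** Draw $(x,z)\sim\nu$ and independently $x'\sim\psi_{j'}^2$. Put

$$
Z=\frac{Y(x,z)\psi_j(x)}{\nu(x,z)}\cdot\frac{Y(x',z)}{\psi_{j'}(x')}.
$$

Since $Y$ vanishes wherever $\nu$ does, $\mathbb EZ=C_{jj'}$. Moreover,

$$
\mathbb EZ^2\le\sum_{(x,z):\,\nu(x,z)>0}\frac{Y(x,z)^2}{\nu(x,z)}\psi_j(x)^2\sum_{x'}Y(x',z)^2\le4\|Y\|^2\le16.
$$

Averaging $16R^4V^2$ copies per entry gives expected Frobenius error at most $1/R$. Clip the entries to $[-4,4]$ and symmetrize. Neither operation increases the error.

Apply Jacobi rotations until the off-diagonal part has Frobenius norm at most $1/R$, which takes polynomial time. Discarding that part defines $\widehat C$ and its eigendecomposition.

**Step 3: The discarded parts.** Let $\Pi_i$ be the orthogonal projection onto $\mathrm{span}(\Phi_i)\otimes\mathbb R^{\Sigma^{\ell-i}}$. These subspaces are nested, and $\Pi_0$ is the identity. Put $D_i=(\Pi_{i-1}-\Pi_i)Y$ and view it as a prefix–suffix matrix at position $i$.

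The squared operator norm of $D_i$ is the largest value of the quadratic form of $C$ on unit vectors in the discarded eigenspace of $\widehat C$. The $(R+1)$-st eigenvalue of $C$ is at most $4/R$, so Weyl's inequality gives

$$
\|D_i\|_{\rm op}^2\le4/R+2\|\widehat C-C\|_F.
$$

Hence $\mathbb E\|D_i\|_{\rm op}\le\sqrt{8/R}$. At the same position, $U$ has nuclear norm at most $\sqrt r$. Therefore $\langle D_i,U\rangle\le\sqrt r\,\|D_i\|_{\rm op}$.

Let $Y_0=\Pi_{\ell-1}Y=Y-\sum_{i=1}^{\ell-1}D_i$. Since $\|Y_0\|\le\|Y\|$,

$$
\mathbb E\|Y_0-U\|^2\le\|Y-U\|^2+2\sum_i\mathbb E\langle D_i,U\rangle\le\|Y-U\|^2+2n\sqrt{8r/R}.
$$

**Step 4: The output.** With the functions $\psi_j$ formed from $\Phi_{\ell-1}$, we have $Y_0=\sum_j\langle\psi_j,Y\rangle\psi_j$. For $x\sim\psi_j^2$, the ratio $Y(x)/\psi_j(x)$ is an unbiased estimate of the $j$-th coefficient, with second moment at most $4$. Averaging $16R^4V^2$ copies per coefficient gives a tensor train $Y_1$ of width at most $R$ with $\mathbb E\|Y_1-Y_0\|\le1/R$.

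Return $\widehat Y=Y_1/\max\{1,\|Y_1\|\}$. Projection onto the unit ball is nonexpansive and fixes $U$, and distances in the ball are at most $2$. Thus

$$
\|\widehat Y-U\|^2\le\|Y_0-U\|^2+4\|Y_1-Y_0\|.
$$

The total expected excess is at most $2n\sqrt{8r/R}+4/R\le10n\sqrt{r/R}\le\xi$. ∎

### B.2 Proof of Lemma 2

Write $A_t$ for $A_I$ at the start of request $t$. Fix the past, $P_t$ and a prefix $x_{\le i}$, and let $p$ and $G$ be as in Algorithm 1. Since $G\ge0$ and $\sqrt{Q_{t,I}}\ge A_t$,

$$
\mathbb E_{x_I\sim p}\big[W_t^{I,U}-1\big]=\frac1\lambda\big\langle G,\,U-\sqrt{Q_{t,I}}\big\rangle\le\frac1\lambda\langle G,U-A_t\rangle.
$$

If an update occurs with this prefix, Lemma 1 and $\|G\|\le1$ give

$$
\mathbb E\|A_{t+1}-U\|^2\le\|A_t-U\|^2-2\eta\langle G,U-A_t\rangle+2\eta^2.
$$

The update coin is independent of the past and of $P_t$, and the prefix is drawn from $P_t$. Averaging yields

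$$
\mathbb E\|A_{t+1}-U\|^2\le\mathbb E\|A_t-U\|^2-2\omega\eta\lambda\,\mathbb E\,\mathbb E_{x\sim P_t}\big[W_t^{I,U}-1\big]+2\omega\eta^2.
$$

Sum over $\mathcal T$, use $\|A_t-U\|^2\le4$, and divide by $2\omega\eta\lambda$. Substituting $\eta=\lambda\beta$ gives the claim. ∎

### B.3 Proof of Lemma 3

For a suffix $z$, let $f_{i,s}(z)=e_s^\top M_{i+1}(z_1)\cdots M_n(z_{n-i})\mathbf 1$, and put $c_{i,s}=\|f_{i,s}\|$. Let $M_I(y)$ be the product of the matrices along $y\in\Sigma^I$. All terms are nonnegative, so dropping cross terms gives

$$
c_{i,s}^2=\sum_y\Big\|\sum_{s'}M_I(y)_{ss'}f_{j,s'}\Big\|^2\ge\sum_{y,s'}M_I(y)_{ss'}^2\,c_{j,s'}^2.\tag{5}
$$

Define $N_{ss'}(y)=M_I(y)_{ss'}c_{j,s'}/c_{i,s}$, with value $0$ if $c_{i,s}=0$. In that case the numerator also vanishes, by (5).

Set $U_I=\rho^{-1}\sum_{s,s'}N_{ss'}$. This is $M_I(y)$ multiplied on both sides by fixed vectors, so it has rank at most $r$. By Cauchy–Schwarz and (5), $\|U_I\|^2\le\rho^{-2}\cdot r^2\cdot r=1$.

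Let $\alpha^\top=v^\top M_1(x_1)\cdots M_i(x_i)$. By nonnegativity, $\sqrt{H(x_{\le i})}=\|\sum_s\alpha_sf_{i,s}\|\ge\alpha_sc_{i,s}$ for every $s$. The triangle inequality now gives

$$
\sqrt{H(x_{\le j})}\le\sum_{s,s'}\alpha_sc_{i,s}N_{ss'}(x_I)\le\sqrt{H(x_{\le i})}\;\rho\,U_I(x_I).\qquad∎
$$

### B.4 Proof of Theorem 1

Since $b=O(\log L)$, we have $1/\lambda=L^{O(1/\delta)}$. There are at most $n^2$ windows. Lemma 1 therefore bounds the running time, $\Gamma$ and $B$ by $L^{O(1/\delta)}$. The expected probe cost per request is at most $\omega\Gamma=\varepsilon$.

We prove both parts together. In part (i), put $H_t=H$, $U_0=\sqrt H$ and $\sigma=1$. In part (ii), put $U_0=U_{[n]}$ and $\sigma=\rho$. In both cases $U_0$ is fixed, has rank at most $r$ and norm at most one, and satisfies $\sqrt{H_t}\le\sigma U_0$. We may assume that the comparator's expected loss is finite.

In Steps 1–3, fix a request and omit the index $t$. Define

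$$
W_0=W^{[n],U_0},\qquad W_I=W^{I,U_I},\qquad\overline W=W_0+\sum_IW_I.
$$

**Step 1: The comparator pays for the cuts.** Read $x\sim P$ from left to right and keep a running sum of

$$
\log\frac{P(x_i\mid x_{<i})}{H(x_i\mid x_{<i})}.
$$

Whenever the sum exceeds $m$, declare the current position a cut and reset the sum. Let $J(x)$ be the number of cuts.

Let $\tau_j$ be the $j$-th cut, or $n$ if there is none, and let $\tau_0=0$. Let $Z_j$ be the sum over positions $\tau_{j-1}+1,\dots,\tau_j$. The $\tau_j$ are bounded stopping times, and $H(x_{\le i})/P(x_{\le i})$ is a positive supermartingale under $P$. Hence $\mathbb E_Pe^{-Z_j}\le1$.

The function $z+e^{-z}-1$ is nonnegative, and it exceeds $m-1$ when $z>m$. Therefore

$$
\mathrm{KL}(P\|H)=\sum_{j=1}^n\mathbb E_PZ_j\ge\sum_{j=1}^n\mathbb E_P\big[Z_j+e^{-Z_j}-1\big]\ge(m-1)\,\mathbb E_PJ.
$$

Since $m-1=b/\delta$,

$$
b\,\mathbb E_PJ\le\delta\,\mathrm{KL}(P\|H).\tag{6}
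$$

**Step 2: Windows between cuts.** Fix $x$ in the support of $P$. Let $I=\{i+1,\dots,j\}$ be a maximal window without cuts. Write $p=P(x_I\mid x_{\le i})$ and $h=H(x_I\mid x_{\le i})$. The running sum starts at zero on $I$ and ends at most $m$, so $p\le e^mh$.

Suppose that $\sqrt h\le\sigma'U(x_I)$ for some $\sigma'\le\rho$, and that $W=W^{I,U}(x)\le K$. By the definition of $W$,

$$
\sqrt{Q_I(x_I)}\ge\frac{\sqrt h}{\sigma'W}-\lambda\sqrt p\ge\frac{\sqrt h}{\sigma'W}\big(1-\rho Ke^{-m/2}\big)\ge\frac{(1-\beta)\sqrt h}{\sigma'W}.\tag{7}
$$

The last step uses $e^{-m/2}\le(2\rho K)^{-2}$ and $K\ge1/\beta$.

**Step 3: A pointwise bound.** We claim that every $x$ in the support of $P$ satisfies

$$
\log\frac{H(x)}{Q(x)}\le2\log\sigma+2(W_0-1)+6\beta+bJ+\frac FK\overline W.\tag{8}
$$

The term $2(W_0-1)$ is at least $-2$, and all other terms on the right are nonnegative. There are three cases.

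*Case 1: $\overline W>K$.* The component of $Q^{\rm cut}$ that cuts everywhere gives $Q(x)\ge\beta((n+1)V)^{-n}$. The left side of (8) is thus at most $F-2$, which suffices.

*Case 2: $\overline W\le K$ and $J=0$.* Apply (7) to the window $[n]$ with $U_0$ and $\sigma$. Since $Q\ge(1-\beta)Q_{[n]}$,

$$
\log\frac{H(x)}{Q(x)}\le2\log\sigma+2\log W_0+3\log\frac1{1-\beta}\le2\log\sigma+2(W_0-1)+6\beta.
$$

*Case 3: $\overline W\le K$ and $J\ge1$.* Under $Q^{\rm cut}$, the cut set of Step 1 has prior probability at least $e^{-1}(n+1)^{-J}$. It leaves at most $J+1\le2J$ windows. On each of them, Lemma 3 and (7) give $Q_I(x_I)\ge h/(2\rho K)^2$. At each cut, this component assigns probability $1/V$, while $H$ assigns at most one. Hence

$$
\log\frac{H(x)}{Q(x)}\le\log\frac1\beta+1+J\log((n+1)V)+4J\log(2\rho K)\le(b-2)J\le bJ-2.
$$

This proves (8).

**Step 4: Summation.** Under $P_t$, the left side of (8) has mean $\mathrm{KL}(P_t\|Q_t)-\mathrm{KL}(P_t\|H_t)$. Sum over $\mathcal T$ and take expectations.

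By Lemma 2, the terms $2(W_0-1)$ contribute at most $2\beta|\mathcal T|+2B$. The sum $\overline W$ has at most $2n^2$ terms, so Lemma 2 bounds its contribution by

$$
\frac FK\cdot2n^2\,(2|\mathcal T|+B)\le\beta|\mathcal T|+B.
$$

Together with (6), this gives

$$
\mathbb E\sum_{t\in\mathcal T}\mathrm{KL}(P_t\|Q_t)\le(1+\delta)\,\mathbb E\sum_{t\in\mathcal T}\mathrm{KL}(P_t\|H_t)+(9\beta+2\log\sigma)|\mathcal T|+3B.
$$

Finally, $9\beta=\varepsilon$, and $2\log\sigma$ equals $0$ in part (i) and $3\log r$ in part (ii). ∎

### B.5 Proofs of Corollaries 1 and 2

Each serving call ends with a rejection, commits $k$ tokens, or finishes the response. A request therefore uses at most $\lceil n/k\rceil$ calls plus one per rejection.

After a committed prefix, the next drafted token is rejected with probability equal to the total variation distance between the two next-token distributions (Leviathan et al., 2023; Yin et al., 2024). Committed prefixes follow $P_t$. Pinsker's inequality, Cauchy–Schwarz and the chain rule thus bound the expected total number of rejections by

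$$
\sqrt{\frac{nT}2\,\mathbb E\sum_{t\le T}\mathrm{KL}(P_t\|Q_t)}.
$$

By Theorem 1, the expected KL sum is at most $(1+\delta)\kappa nT+2\varepsilon T$. Adding $\varepsilon T$ probe calls and dividing by $nT$ proves Corollary 1.

For Corollary 2, run Algorithm 1 with $P_t=P$ for $T=\lceil L^{c/\delta}/\varepsilon\rceil$ requests. Return $Q=\frac1T\sum_tQ_t$, whose prefix marginals are averages of those of the $Q_t$. Theorem 1 and convexity of KL give the bound. ∎

### B.6 Proof of Theorem 2

Choose $d\ge3$ large enough for Assumption 1, with $c_0d\ge C+1$. The target emits $\lfloor n/(d+1)\rfloor$ independent examples for a secret $z$. Each is written as $d$ uniform tokens followed by its label. Any remaining tokens are uniform.

Computing a label requires one parity bit and one counter. The target therefore has at most $2(d+1)\le d^2$ states, and we take $r=d^2$.

Along a response, each next-token distribution is either uniform or a point mass on the next label. A passive learner's entire view can thus be simulated from at most $V^{C+1}$ examples. Let $\bar q$ be the average, over all label positions, of the probability that the learner assigns to the correct label.

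Suppose that, for a uniform secret, $\mathbb E[1-\bar q]\le1/8$ for infinitely many $V$. By Markov's inequality, $\bar q\ge3/4$ with probability at least $1/2$. With independent uniform labels, each term in the average has conditional mean at most $1/2$. Azuma's inequality then gives $\Pr(\bar q\ge3/4)=o(1)$. This test contradicts Assumption 1.

Hence, for all large $V$, some secret has $\mathbb E[1-\bar q]>1/8$. If the correct label receives probability $q$, the rejection probability at that position is $1-q$, and the KL loss is $-\log q\ge1-q$. There are at least $nT/(2(d+1))$ labels, so $c_1=1/(16(d+1))$ suffices. ∎

### B.7 Proof of Theorem 3

Let $d$ be the largest integer with $16d\log d\le1/\delta$. Then $d=\Theta(1/(\delta\log(1/\delta)))$, and Assumption 1 applies when $\delta$ is small. We show that $3C\ge c_0d$. Suppose otherwise.

**Step 1: The instance.** Let $n=d+1$, $\ell=\lfloor\log V/(2\log d)\rfloor$ and $T=\lfloor V^{c_0d}\rfloor$. Draw $\ell$ independent secrets. For each request draw a uniform $a_t\in[V]^d$, and let $y_t\in\{0,1\}^\ell$ list its labels under these secrets. Since $2^\ell\le V$, we can encode $y_t$ as one token.

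Let $P_t$ be the point mass on $(a_t,y_t)$. After any prefix that leaves this string, its next-token distribution is uniform. Every probe of $P_t$ can be answered from $(a_t,y_t)$ alone.

The comparator emits $d$ uniform tokens and then their correct label vector. It needs $r=d^{2\ell}\le V$ states and loses $d\log V$ per request. For large $V$, we have $(nrV)^C\le V^{3C}\le T$.

**Step 2: The learner must predict labels.** The tuple $a_t$ is independent of $Q_t$, so $\mathbb E[-\log Q_t(a_t)]\ge d\log V$. Average the assumed guarantee over the instance and subtract this inequality. For large $V$,

$$
\frac1T\,\mathbb E\sum_t-\log Q_t(y_t\mid a_t)\le\delta d\log V+2\le\frac{\log V}{16\log d}+2\le\frac{\ell\log2}4.
$$

By Markov's inequality, the event

$$
\prod_tQ_t(y_t\mid a_t)\ge2^{-\ell T/2}
$$

has probability at least $1/2$.

**Step 3: The distinguisher.** If the $y_t$ are instead independent and uniform, then $\prod_t2^\ell Q_t(y_t\mid a_t)$ has expectation at most one. The same event then has probability at most $2^{-\ell T/2}$.

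Replace the $\ell$ label coordinates by uniform bits one at a time. Given a challenge for Assumption 1, insert its labels at a uniformly chosen coordinate. Fill the earlier coordinates with uniform bits, and fill the later ones using fresh secrets. This polynomial-time test has advantage at least $(1/2-o(1))/\ell=\Omega(1/\log V)$, a contradiction. ∎

## Appendix C. Limitation

The results concern computational feasibility, and we report no experiments. The polynomial exponents are large, so fewer target calls need not mean less wall-clock time. Probes are rare on average but arrive in bursts, and they require keeping the request's context. We assume exact probabilities and do not analyze floating-point error.

The factor $1+\delta$ applies to KL divergence. Corollary 1 converts it into a bound on calls, but does not give the same ratio against the comparator's actual number of calls. Finally, our guarantee does not cover general hidden Markov models, whose square roots need not have low rank. Extending Theorem 1 to them remains open.
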